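# A Water-Filling Law for M-Level Control of Low-Pass Filters With Sparse Level Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clocked $M$-level input with a limited switching rate can steer an analog filter only approximately. This paper determines how accurately, when there are many clock ticks per switch. The filter has an integrable impulse response and a nonincreasing magnitude response, and the targets are its responses to arbitrary inputs bounded away from full scale. We prove that the optimal worst-case root-mean-square error obeys a reverse water-filling formula, up to constant factors and an arbitrarily small relative change of the switching rate. The constants do not depend on the filter. For a strictly bandlimited filter with $\rho>1$ switches per Nyquist interval and $N$ ticks per switch, the optimal error is $N^{-\rho+o(1)}$. Two levels suffice. If the logarithm of the required attenuation is at most a small power of $N$, a planning horizon at most quadratic in that logarithm also suffices.

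## I. Introduction

Suppose that an analog linear filter is driven by a switch with $M$ positions, and that the filter output should follow a given waveform. The switch can act only on the ticks of a clock. Since every transition dissipates energy, it should act on only a small fraction of them. Keusch and Loeliger [1] proposed a practical algorithm for such problems and showed by examples that long planning horizons pay off. Their work raises a basic question: what accuracy can the best controller reach with a given filter, switching rate, and clock?

Without a clock, two-level waveforms can reproduce the low-frequency content of a signal exactly. This is known from the Markov moment problem [2], from click modulation [3], and from a sampling theorem for pulse-width modulation (PWM) [4]. With a clock, carrier-based PWM acts like a quantizer of limited resolution [5]. Noise shapers that account for the nonlinearity of PWM do much better [6], [7], but we know of no theorem that identifies the limit.

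With a clock and unrestricted switching, delta-sigma modulation achieves superpolynomial [8] and even exponential [9], [10] accuracy in the oversampling ratio. The exponents in these works fall well short of the entropy bound [11]. In mixed-integer control, switching budgets have been studied for the integral of the input error [12], which corresponds to a first-order filter.

This paper answers the question for all filters with a monotone magnitude response, when switching is sparse. Each switching time supplies one real parameter, and with $N$ ticks per switch it supplies about $\log_2N$ bits. We show that these two counts are essentially the only limitations.

The difficulty is that the output depends nonlinearly on the switching times. Our controller starts from an unclocked solution and slides one switch at a time onto the clock grid. During each slide, it moves later switches so that the output stays almost constant. The main technical result is that the required motions remain small and accurate on irregularly spaced switches, with a loss that does not depend on the number of switches involved.

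Section II states the results and Section III describes the controller. Section IV treats two families of filters, and Section V relates the results to other methods. The proofs of the theorems and lemmas are in the appendices.

## II. The Accuracy Limit

### A. The Problem

Logarithms are natural, $\log^+x=\max\{\log x,0\}$, and $\hat v(\omega)=\int v(t)e^{-\mathrm i\omega t}\,dt$. A *low-pass filter* is a nonzero real $h\in L^1(\mathbb R)$ such that $|H|$ is nonincreasing on $[0,\infty)$, where $H=\hat h$. The phase of $H$ is arbitrary.

Fix $\mu\in(0,1)$ and a set of $M\ge2$ levels in $[-1,1]$ that contains $\pm1$. A *target* is a signal $h*f$, where the *reference input* $f:[0,\infty)\to[-\mu,\mu]$ is measurable. All inputs are zero for $t<0$.

Let $\nu>0$ be the switching rate and $N>1$ the number of ticks per switch, so that the clock period is $\tau=1/(\nu N)$. A control $u$ is *admissible* if it equals one of the levels on each interval $[k\tau,(k+1)\tau)$, $k\ge0$, and has at most $\nu T+o(T)$ switches in $[0,T]$. We use the quadratic cost

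$$\|v\|^2\triangleq\limsup_{T\to\infty}\frac1T\int_0^Tv(t)^2\,dt,$$

and we wish to determine

$$E(\nu,N)\triangleq\sup_f\ \inf_{u\text{ admissible}}\|h*(u-f)\|. \tag{1}$$

### B. The Water-Filling Law

Let $D(\nu,N)$ be the smallest $\varepsilon>0$ that satisfies both

$$|H(\pi\nu)|\le\varepsilon \tag{2}$$

and

$$\frac1\pi\int_0^\infty\log^+\frac{|H(\omega)|}{\varepsilon}\,d\omega\le\nu\log N. \tag{3}$$

The integral is continuous in $\varepsilon$ and tends to infinity as $\varepsilon\to0$. Hence $D(\nu,N)$ exists, and at least one of (2) and (3) holds with equality at that value.

Condition (2) counts parameters: the Nyquist rate of the band where $|H|>\varepsilon$ must not exceed $\nu$. Condition (3) counts information. Its left side has the classical reverse water-filling form [13].

**Theorem 1.** Let $0<\eta<1$. There are $c>0$ and $N_0$, depending only on $M,\mu,\eta$, such that

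$$c\,D\big((1+\eta)\nu,N\big)\ \le\ E(\nu,N)\ \le\ 2\,D\big((1-\eta)\nu,N\big) \tag{4}$$

for every low-pass filter, every $\nu>0$, and every $N\ge N_0$. The upper bound is achieved with the levels $\pm1$ alone. □

A controller has *planning horizon* $T_{\rm p}$ if, for every $t$, its output on $[0,t]$ depends only on the values of $f$ on $[0,t+T_{\rm p}]$.

**Theorem 2.** Let $0<\eta<1$. There are $C$ and $N_0$, depending only on $\mu,\eta$, with the following property. For any low-pass filter, $\nu>0$, and $N\ge N_0$, put

$$\varepsilon\triangleq D\big((1-\eta)\nu,N\big),\qquad b\triangleq1+\log\frac{|H(0)|}{\varepsilon}. \tag{5}$$

If $b\le N^{\eta/10}$, then some binary controller with planning horizon

$$T_{\rm p}\le\frac{Cb}{\nu}\Big(1+\frac b{\log N}\Big) \tag{6}$$

produces, for every $f$, an admissible $u$ with $\|h*(u-f)\|\le2\varepsilon$. □

Appendix E proves Theorem 2 and the upper bound in (4). Appendix F proves the lower bound.

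### C. Remarks

1. The filter and $\nu$ may vary arbitrarily with $N$ in Theorem 1. In particular, the filter order may grow.
2. For fixed $M$, the additional levels affect only $c$ and $N_0$.
3. We have not optimized the constants, and the proofs give a large $N_0$.

## III. The Controller

In this section and in Appendix E, $\varepsilon$ and $b$ are as in (5), and $\beta\triangleq\eta/8$. We rescale time so that $\nu=1+2\beta$. Then $\tau\le1/N$ and $(1-\eta)\nu\le1-6\beta$, so that

$$|H(\omega)|\le\varepsilon\ \text{ for }|\omega|\ge(1-6\beta)\pi,\qquad
\frac1\pi\int_0^\infty\log^+\frac{|H|}{\varepsilon}\le(1-6\beta)\log N. \tag{7}$$

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $\mu$ and $\eta$.

### A. A First Attempt

One might round the switching times of an unclocked waveform with a fixed linear noise shaper. A shaper of gain $g$ displaces the switches by about $g/N$. This creates second-order errors of size about $(g/N)^2$, which are not shaped. But using nearly $\log_2N$ bits per switch calls for $g$ nearly as large as $N$. This heuristic suggests that the feedback weights must follow the actual positions of the switches.

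### B. Switching Without a Clock

Let $n\ge2$ be an integer and let $n\le\ell\le2n$. Let $\mathcal T_n$ be the space of real trigonometric polynomials with frequencies $\pi k/n$, $|k|<n$. Put

$$\kappa\triangleq1\ \text{ if }\ell=2n,\qquad\kappa\triangleq4\pi n\ \text{ otherwise}.$$

**Lemma 1.** For every measurable $f:[0,\ell]\to[-\mu,\mu]$, there is $u_0:[0,\ell]\to\{\pm1\}$ such that

$$\int_0^\ell(u_0-f)Q=0\qquad\text{for all }Q\in\mathcal T_n. \tag{8}$$

It has at most $2n$ switches, and they are at least $(1-\mu)/(2\kappa)$ apart. □

The existence of such bang-bang solutions is classical [2]; see [14] for related multilevel problems. We also need the switches to be plentiful everywhere. The next lemma is a local, uniform relative of the theorem that functions with a spectral gap must oscillate [15].

**Lemma 2.** There are positive integers $K\le R\le(1+\beta)K$ and a number $d\in(0,1]$, depending only on $\mu$ and $\beta$, with the following property. In Lemma 1, every subinterval of $[0,\ell]$ of length $R$ contains $K$ switches of $u_0$ that are at distance at least $d$ from each other and from the ends of the subinterval. □

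### C. Compensation Weights

We first design a noise transfer function for equally spaced switches. Its tradeoff between gain and attenuation is the familiar log-integral law [16]. The additional point here is the uniform control of derivatives.

**Lemma 3.** Let $A\ge1$ be an integer and let $b,L\ge1$. Let $\Lambda:[0,\pi]\to[0,b]$ be nonincreasing with $\int_0^\pi\Lambda\le\pi L$. There is a real polynomial $G$ with $G(0)=1$ and degree at most $Cb(1+b/L)$ such that

$$\big|\partial_\theta^jG(e^{\mathrm i\theta})\big|\le Ce^{(1+\beta)L-\Lambda(|\theta|)}\qquad(0\le j\le A,\ |\theta|\le\pi). \tag{9}$$

Here $C$ depends only on $A$ and $\beta$. □

The next lemma transfers such a design to irregular nodes.

**Lemma 4.** Let $d',\Delta>0$ and $0<\theta_1<\pi$. There are an integer $A$ and a constant $C$, depending only on these three numbers, with the following property. Let $G(z)=\sum_{k=0}^pg_kz^k$ be real with $g_0=1$, and put

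$$\Gamma(\theta)\triangleq\max_{0\le j\le A}\ \max_{|\xi|\le\theta}\big|\partial_\xi^jG(e^{\mathrm i\xi})\big|.$$

There are smooth real functions $w_1,\dots,w_p$ of the nodes $0=x_0<x_1<\dots<x_p$ such that, whenever $x_k-x_{k-1}\ge d'$ and $|x_k-k|\le\Delta$ for all $k$,

$$|w_j|\le C\,\Gamma(\pi)/j^2, \tag{10}$$

and $W(\theta)\triangleq1+\sum_jw_je^{\mathrm i\theta x_j}$ satisfies

$$|W(\theta)|+|W'(\theta)|\le C\,\Gamma(|\theta|)\qquad(|\theta|\le\theta_1). \tag{11}$$

In particular, $A$ and $C$ do not depend on $p$. □

### D. The Rounding Sweep

Put $\gamma\triangleq R/K$ and

$$\Lambda(\theta)\triangleq\log^+\frac{|H(\theta/\gamma)|}{\varepsilon},\qquad L\triangleq(1+\beta)(1-6\beta)\log N.$$

We use Lemma 4 with $d'=d/4$, $\Delta=4R+2$, and $\theta_1=(1-2\beta)\pi$. This fixes $A$. By (7), Lemma 3 applies to $\Lambda$ for large $N$. It gives a polynomial $G$ of some degree $p$, and since $(1+\beta)^2(1-6\beta)\le1-4\beta$,

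$$\Gamma(\theta)\le CN^{1-4\beta}e^{-\Lambda(\theta)}. \tag{12}$$

The block length $\ell$ is a multiple of $R$ with $2n+1\le\nu\ell$. The values of $\ell$ and $n$ are chosen in Appendix E. The controller works as follows.

1. Apply Lemma 1 on consecutive blocks of length $\ell$ and concatenate the results. Call this waveform $u_0$ and its switching times $s_1<s_2<\cdots$.
2. In each interval $[lR,(l+1)R]$, *mark* $K$ switches as in Lemma 2. Initialize the current switching times to $t_j=s_j$.
3. For $i=1,2,\dots$, let $j(1)<\dots<j(p)$ be the first $p$ marked indices with $s_j\ge s_i+1$. Choose $e_i\in(-\tau,0]$ with $t_i+e_i\in\tau\mathbb Z$. Then move the switches according to

$$\frac{dt_i}{d\alpha}=e_i,\qquad\frac{dt_{j(k)}}{d\alpha}=(-1)^{j(k)-i}\,e_i\,w_k(x_1,\dots,x_p) \tag{13}$$

for $0\le\alpha\le1$, where $x_k\triangleq(t_{j(k)}-t_i)/\gamma$ is evaluated at the current positions.

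Move $i$ places switch $i$ on the clock grid, where it stays. Rounding one variable and readjusting the others is the idea of error feedback and of Babai's nearest-plane algorithm [17]. Correcting the PWM nonlinearity inside the feedback loop was proposed by Craven [6]. In (13) the linearization is updated continuously, so there is no second-order remainder.

## IV. Application Examples

### A. Digital-to-Analog Conversion

In-band accuracy is measured by a strictly bandlimited filter, such as a raised-cosine filter.

**Corollary 1.** Fix a low-pass filter with $H(\omega)\ne0$ exactly for $|\omega|<\pi\nu_0$. If $\nu<\nu_0$, then $\liminf_{N\to\infty}E(\nu,N)>0$. If $\nu_1>\nu_0$, then

$$\log\frac1{E(\nu,N)}=(1+o(1))\,\frac{\nu}{\nu_0}\log N\qquad(N\to\infty), \tag{14}$$

uniformly in $\nu\ge\nu_1$. □

*Proof.* The first claim follows from (2) and (4) with small $\eta$. Above the rate $\nu_0$, condition (2) always holds, and the left side of (3) is $(\nu_0+o(1))\log(1/\varepsilon)$ as $\varepsilon\to0$. Thus (14) holds for $D$. Letting $\eta\to0$ in (4) gives it for $E$. ∎

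With 16 switches per Nyquist interval, for example, each doubling of the clock frequency is asymptotically worth 16 bits of accuracy. For fixed $\nu>\nu_0$ we have $b=O(\log N)$. By Theorem 2, every exponent below $\nu/\nu_0$ is therefore reached with a planning horizon of $O(\log N)$.

### B. Filters of Finite Order

**Corollary 2.** For the Butterworth filter $|H(\omega)|^2=1/(1+\omega^{2r})$,

$$E(\nu,N)^{-1/r}=(1+o(1))\min\Big\{\pi\nu,\ 1+\frac{\pi\nu\log N}{r}\Big\} \tag{15}$$

as $r,N\to\infty$, uniformly in $\nu\ge1$. □

*Proof.* Replacing $|H|$ by $\min\{1,|\omega|^{-r}\}$ changes $D$ by a factor of at most $\sqrt2$. For $\varepsilon=w^{-r}$ with $w\ge1$, conditions (2) and (3) then read $w\le\pi\nu$ and $r(w-1)\le\pi\nu\log N$. Take $r$-th roots in (4) and let $\eta\to0$. ∎

For large $r$ and $\nu$, the clock is thus the bottleneck until $\log N\approx r$. Beyond that point, the switching rate is the bottleneck.

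## V. Comparison With Other Methods

### A. PWM and Numerical Optimization

Rounding each switching time separately gives an in-band error bound of order $1/N$. Corollary 1 replaces the exponent 1 by $\nu/\nu_0$. It also shows that no modulator can do better, whatever its complexity. Theorem 1 is a benchmark for the methods of [1], [6], [7]; we do not determine how close they come to it.

### B. Delta-Sigma Modulation

In Corollary 1, the oversampling ratio is $\lambda=N\nu/\nu_0$. With $h_2$ denoting the binary entropy function, (14) reads

$$E=2^{-(1+o(1))\,h_2(1/N)\,\lambda}\qquad(N\to\infty).$$

Here $h_2(1/N)$ is the entropy per tick of binary sequences that switch on a fraction $1/N$ of the ticks. So for sparse switching, the entropy bound is asymptotically attained.

For unrestricted switching and uniform error, [10] achieves about $2^{-0.102\lambda}$ at small amplitudes, while the bound of [11] is close to $2^{-\lambda}$. Our results need large $N$ and do not close that gap.

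## VI. Conclusion

For monotone low-pass filters and sparse switching, the optimal tracking error is governed by one count of parameters and one count of bits, in the sense of (4). A binary controller meets both counts with one convex problem per block and one rounding sweep. Bandpass filters, alphabets that grow with $N$, and the shortest possible planning horizon are not covered.

## Appendix A: Proof of Lemma 1

Minimize the convex function

$$Q\mapsto\int_0^\ell\big(|\cos\pi t+Q(t)|-f(t)Q(t)\big)\,dt$$

over $\mathcal T_n$. It is at least $(1-\mu)\int_0^\ell|Q|-\ell$, so a minimizer $Q_*$ exists. The polynomial $S=\cos\pi t+Q_*$ is nonzero and has at most $2n$ zeros per period $2n$. Hence the function is differentiable at $Q_*$, and its stationarity is (8) with $u_0=\operatorname{sgn}S$.

Let $s<s'$ be consecutive switches in $(0,\ell)$. Then

$$Q(t)=\frac{S(t)}{\sin\frac{\pi(t-s)}{2n}\,\sin\frac{\pi(t-s')}{2n}}$$

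belongs to $\mathcal T_n$. Its sign is $-u_0$ on $(s,s')$ and $u_0$ on the rest of $(0,\ell)$. By (8),

$$\int_0^\ell|Q|-2\int_s^{s'}|Q|=\int_0^\ell fQ\le\mu\int_0^\ell|Q|.$$

Thus $(s'-s)\max_{[0,\ell]}|Q|\ge\frac{1-\mu}2\int_0^\ell|Q|$. It remains to show that $\max_{[0,\ell]}|Q|\le\kappa\int_0^\ell|Q|$.

For $\ell=2n$, this follows by bounding each of the $2n-1$ Fourier coefficients by $\frac1{2n}\int_0^\ell|Q|$.

Otherwise we use Videnskii's inequality [18, Sec. 5.1]: on an arc of length $\pi$, a $2\pi$-periodic trigonometric polynomial of degree at most $n$, $n\ge2$, has derivative bounded by $2n^2$ times its maximum modulus on that arc. Since $\ell\ge n$, rescaling gives $|Q'|\le2\pi n\max_{[0,\ell]}|Q|$ on $[0,\ell]$. Integrating on one side of a maximum point gives the claim with $\kappa=4\pi n$. ∎

## Appendix B: Proof of Lemma 2

For a large integer $R$, put $K=\lceil R/(1+\beta)\rceil$ and $k=\lfloor(R-K)/5\rfloor$. Then $K+4k<R$ and $k\ge cR$.

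Let $v$ be the $2n$-periodic extension of $(u_0-f)\mathbf 1_{[0,\ell]}$. By (8), $v$ has no spectrum in $(-\pi,\pi)$. Translate the subinterval to $J=[-R/2,R/2]$.

Suppose that a maximal set of switches with the required spacing has fewer than $K$ elements. Let $Z$ be the set of points of $J$ within distance $d$ of these switches or of the ends of $J$. Then $|Z|\le2dK$, and $J\setminus Z$ consists of at most $K$ intervals, on each of which $u_0$ is constant. So there are $m<K$ points $z_j\in J$ such that

$$Q(t)=\pm\prod_{j=1}^m\sin\frac{\pi(t-z_j)}R$$

has the sign of $u_0$ on $J\setminus Z$. Put

$$P(t)=Q(t)\Big(\frac{\sin(2\pi t/R)}{2\pi t/R}\Big)^{2k}.$$

This function is integrable, with spectrum in $|\omega|\le\pi(m+4k)/R<\pi$. Therefore $\int Pv=0$ and $\max|P|\le\int|P|$.

We next show that $P$ is concentrated on $J$. Since $|Q|$ has period $R$,

$$\int_{\mathbb R\setminus J}|P|=\int_J|P(t)|\sum_{j\ne0}\Big|\frac t{t+jR}\Big|^{2k}dt.$$

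The sum is less than 3 on $J$. For fixed $\zeta\in(0,1/4)$, it tends to zero uniformly on $|t|\le(1/2-\zeta)R$ as $R\to\infty$. On the rest of $J$, we have $|P|\le(4\zeta)^{2k}$.

The mean of $\log|\sin|$ over any half of its period is at least $-\log4$. Jensen's inequality on $[-R/4,R/4]$ thus gives

$$\int_J|P|\ge\frac R2\,4^{-R}(2/\pi)^{2k}.$$

Since $k\ge cR$, a small fixed $\zeta$ makes the contribution of the ends of $J$ negligible. Hence $\int_{\mathbb R\setminus J}|P|=o(1)\int|P|$, uniformly in the $z_j$.

Finally, $Pv\ge(1-\mu)|P|$ on $J\setminus Z$, and $|v|\le2$ everywhere. It follows that

$$0=\int Pv\ge\big(1-\mu-o(1)-6dK\big)\int|P|.$$

Choosing first $R$ large and then $d$ small gives a contradiction. ∎

## Appendix C: Proof of Lemma 3

### A. A Smooth Majorant

Fix an even function $\varphi\ge0$ with $\varphi\ge1$ on $[-1,1]$, $\int\varphi\le2(1+\beta/8)$, and $\hat\varphi\in C_c^\infty$. To obtain one, convolve a slightly widened and amplified indicator function with a narrow, even, nonnegative kernel of integral one whose transform is in $C_c^\infty$.

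Put $\sigma_0=\min\{1,\beta L/(8b)\}$ and $\sigma(s)=\sigma_0+|\{\theta:\Lambda(\theta)>s\}|$. Then $\int_0^b\sigma\le(1+\beta/8)\pi L$. Define the real polynomial

$$F(z)=\frac1{2\pi}\int_0^b\sigma(s)\Big(\hat\varphi(0)+2\sum_{k\ge1}\hat\varphi\big(k\sigma(s)\big)z^k\Big)ds.$$

Then $F(0)\le(1+\beta/2)L$. Since $\sigma(s)\ge|\theta|$ whenever $s<\Lambda(|\theta|)$, Poisson summation gives

$$\operatorname{Re}F(e^{\mathrm i\theta})=\int_0^b\sum_{l\in\mathbb Z}\varphi\Big(\frac{\theta+2\pi l}{\sigma(s)}\Big)ds\ge\Lambda(|\theta|).$$

### B. Derivatives

Let $1\le j\le A$. Consider the sequence $k^j\hat\varphi(k\sigma)$, $k\ge0$, extended by zero to $k<0$. Its differences of order $j+1$ have $\ell^1$-norm at most $C$, uniformly in $\sigma$. Indeed, the first $j+1$ differences are bounded. The others sum to at most $C\int|\partial_x^{j+1}(x^j\hat\varphi(\sigma x))|\,dx$, which does not depend on $\sigma$.

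Multiplying the series by $(1-e^{\mathrm i\theta})^{j+1}$ therefore shows that

$$|\partial_\theta^jF(e^{\mathrm i\theta})|\le CL|\theta|^{-j-1}.$$

By the chain rule, $|\partial_\theta^je^{-F}|\le CL^j|\theta|^{-2j}|e^{-F}|$. Since $L^A\le Ce^{\beta L/2}$, the entire function

$$G_0(z)=(1-z)^{2A}e^{F(0)-F(z)}$$

satisfies (9), and $G_0(0)=1$.

### C. Truncation

The degree of $F$ is at most $C/\sigma_0$, and its coefficients have $\ell^1$-norm at most $Cb$. Hence $|G_0|\le e^{Cb}$ on $|z|=e^{\sigma_0}$, and the $k$-th Taylor coefficient of $G_0$ has modulus at most $e^{Cb-k\sigma_0}$.

Truncate the series at degree $C'b/\sigma_0$, with $C'$ large. Since $1/\sigma_0\le8b/\beta$, this changes the derivatives of order at most $A$ on the unit circle by at most $e^{-b}\le e^{-\Lambda}$. The resulting polynomial has all the required properties. ∎

## Appendix D: Proof of Lemma 4

In this appendix, constants depend only on $d',\Delta,\theta_1$.

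### A. A Rational Comparison Function

Put

$$B(z)=\prod_{k=1}^p\frac{1-z/k}{1-z/x_k}=\prod_{k=1}^p\Big(1+\frac{z(k-x_k)}{k(x_k-z)}\Big).$$

Suppose that $z$ is at distance at least $d'/8$ from $x_1,\dots,x_p$. Since $d'k\le x_k\le(1+\Delta)k$,

$$\log|B(z)|\le C\sum_k\frac{|z|}{x_k|x_k-z|}.$$

The terms with $x_k>2|z|$ sum to at most $C$. Every other term is at most $1/x_k+1/|x_k-z|$, so these terms sum to at most $C\log(2+|z|)$. Hence

$$|B(z)|\le(2+|z|)^a \tag{16}$$

for an integer $a$ that does not depend on $p$.

Let $\rho_j$ be the residue of $B$ at $x_j$. For $1\le k\le p$, let $\rho_{jk}$ be the residue of $B(z)/(z-k)$ at $x_j$. Both are smooth functions of the nodes, because $z-k$ cancels a factor of the numerator of $B$.

One of the circles of radius $d'/4$ and $d'/2$ around $x_j$ stays at distance at least $d'/8$ from $k$. Integrating over it and using (16) gives

$$|\rho_j|+|\rho_{jk}|\le Cj^a. \tag{17}$$

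### B. The Weights

Put $m=a+3$ and $A=m+2$, and define

$$w_j\triangleq\sum_{k=1}^pg_k\,\rho_{jk}\,(k/x_j)^m.$$

Since $|g_k|\le\Gamma(\pi)k^{-A}$, the bound (10) follows from (17).

Now consider the entire function

$$\Psi_\theta(z)=e^{\mathrm i\theta z}B(z)-\sum_{j=1}^p\rho_je^{\mathrm i\theta x_j}\frac{(z/x_j)^m}{z-x_j}.$$

We have $\Psi_\theta(0)=1$ and

$$\Psi_\theta(k)=\sum_j\rho_{jk}(k/x_j)^me^{\mathrm i\theta x_j}\qquad(1\le k\le p).$$

The latter identity is immediate if none of $x_1,\dots,x_p$ is an integer, and it follows by continuity otherwise. Consequently,

$$W(\theta)=\sum_{k=0}^pg_k\Psi_\theta(k). \tag{18}$$

Moreover,

$$|\Psi_\theta(x)|+|\partial_\theta\Psi_\theta(x)|\le C(1+|x|)^m\qquad(x\in\mathbb R,\ |\theta|\le\pi). \tag{19}$$

To see this, first take a point in the strip $|\operatorname{Im}z|\le d'$ at distance at least $d'/4$ from $x_1,\dots,x_p$. There the bound follows from (16), (17), and $\sum_jj^{a+1-m}<\infty$. The maximum principle extends it to the omitted discs.

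### C. Localization in Frequency

Inserting $B(z)=B(\infty)+\sum_j\rho_j/(z-x_j)$ yields

$$\Psi_\theta(z)=B(\infty)e^{\mathrm i\theta z}+\mathrm i\sum_j\rho_j\int_0^\theta e^{\mathrm i\xi z}e^{\mathrm i(\theta-\xi)x_j}\,d\xi+q_\theta(z),$$

where $q_\theta$ is a polynomial of degree less than $m$. Let $\tilde G(\xi)=\sum_{k\in\mathbb Z}\tilde g_ke^{\mathrm ik\xi}$ be any periodic $C^A$ function. The last formula shows that $\sum_k\tilde g_k\Psi_\theta(k)$ depends only on the values of $\tilde G$ between $0$ and $\theta$ and on its derivatives at $0$.

Fix $0<\theta_0\le\theta_1$, and let $\tilde G(\xi)=G(e^{\mathrm i\xi})$ on $[-\theta_0,\theta_0]$. Continue this function beyond $\pm\theta_0$ by its Taylor polynomials of order $A$. Then multiply by a fixed smooth cutoff that equals 1 on $[-\theta_1,\theta_1]$ and vanishes near $\pm\pi$. The resulting periodic function has $C^A$-norm at most $C\Gamma(\theta_0)$, so

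$$|\tilde g_k|\le C\Gamma(\theta_0)(1+|k|)^{-m-2}.$$

By (18) and the previous paragraph, $W(\theta)=\sum_{k\in\mathbb Z}\tilde g_k\Psi_\theta(k)$ for $|\theta|\le\theta_0$. By (19), this series and its termwise derivative converge uniformly and are bounded by $C\Gamma(\theta_0)$. Taking $\theta_0=|\theta|$ proves (11) for $\theta\ne0$, and continuity covers $\theta=0$. ∎

## Appendix E: Proof of Theorem 2 and of the Upper Bound in Theorem 1

### A. Preliminaries

We use three elementary facts.

**(F1)** Let $g\in L^1$. If $v$ and $\tilde v$ are bounded by 2 and agree on an interval of length $T$, then the root-mean-square value of $g*(v-\tilde v)$ on that interval tends to zero as $T\to\infty$, uniformly in $v$ and $\tilde v$. Indeed, at distance $x$ from the ends, $|g*(v-\tilde v)|\le4\int_{|t|\ge x}|g|$.

**(F2)** For $g\in L^1$ and bounded $v$, we have $\|g*v\|\le\sup|\hat g|\,\|v\|$. This follows from (F1) with $\tilde v=v\mathbf 1_{[0,T]}$ and Parseval's identity.

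**(F3)** Put $\Omega\triangleq(1-3\beta)\pi$. Suppose that each unit interval contains at most $\kappa'$ of the points $r_1,\dots,r_I$. Suppose also that $a_i\in C^1[0,\Omega]$ and $|H|(|a_i|+|a_i'|)\le\varepsilon'$ on $[0,\Omega]$. Then

$$\int_0^\Omega|H(\omega)|^2\Big|\sum_{i\le I}e^{-\mathrm i\omega r_i}a_i(\omega)\Big|^2d\omega\le C\kappa'\varepsilon'^2I. \tag{20}$$

To prove (F3), first note that $\int_0^\pi|\sum_ic_ie^{-\mathrm i\omega r_i}|^2d\omega\le C\kappa'\sum_i|c_i|^2$ for constants $c_i$. This follows by majorizing $\mathbf 1_{[0,\pi]}$ by a multiple of a Fejér kernel, whose transform has compact support.

Now write $a_i(\omega)=a_i(0)+\int_0^\omega a_i'(\xi)\,d\xi$ and use $|H(\omega)|\le|H(\xi)|$ for $\omega\ge\xi$. By Minkowski's inequality, the square root of the left side of (20) is at most

$$C\sqrt{\kappa'}\left(|H(0)|\Big(\sum_i|a_i(0)|^2\Big)^{1/2}+\int_0^\Omega|H(\xi)|\Big(\sum_i|a_i'(\xi)|^2\Big)^{1/2}d\xi\right),$$

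which proves (20).

Fix an even Schwartz function $\psi$ with $0\le\hat\psi\le1$, with $\hat\psi=1$ for $|\omega|\le(1-6\beta)\pi$, and with $\hat\psi=0$ for $|\omega|\ge\Omega$. By (7) and (F2), applied to $h-h*\psi$, every binary $u$ satisfies

$$\|h*(u-f)\|\le(1+\mu)\varepsilon+\|h*\psi*(u-u_0)\|+\|h*\psi*(u_0-f)\|. \tag{21}$$

We will bound each of the last two terms by $(1-\mu)\varepsilon/2$. In Parts B and C we assume $\kappa\le N^\beta$, which Part D verifies.

### B. The Sweep Is Well Defined

By Lemma 1, each unit interval contains at most $C\kappa$ switches of $u_0$. Every marked switch is at distance at least

$$\delta\triangleq\min\{d,(1-\mu)/(2\kappa)\}$$

from all other switches, including those at block boundaries.

The $r$-th marked switch lies within $R$ of $\gamma r$, and $1\le s_{j(1)}-s_i\le2R+1$. Hence the nodes in (13) satisfy the hypotheses of Lemma 4 as long as

$$|t_j-s_j|\le\delta/4\quad\text{for all }j. \tag{22}$$

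While (22) holds, (10) and (12) show that move $i$ displaces $t_{j(k)}$ by at most $CN^{-4\beta}/k^2$. For fixed $k$, a given switch serves as $j(k)$ in at most $C\kappa$ moves, because this confines $s_i$ to an interval of length $2R$. Its total displacement is therefore at most

$$\tau+C\kappa N^{-4\beta}\sum_kk^{-2}\le CN^{-3\beta}.$$

Since $\delta\ge cN^{-\beta}$, this is less than $\delta/4$ for $N\ge N_0$. By continuation, every system (13) has a solution on $[0,1]$, and (22) holds throughout.

The switches never cross. For two neighbors of which at least one is marked, this follows from (22). Two unmarked neighbors are each rounded down once, the earlier one first, so they can at most coincide. Coinciding switches cancel in pairs.

Thus every intermediate waveform is binary. Switch $j$ is fixed after move $j$, so the final waveform $u$ is well defined and switches only on clock ticks. Since $u_0$ has at most $2n+1\le\nu\ell$ switches per block, $u$ is admissible.

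### C. The Rounding Error

The jumps have size 2 and alternate in sign. Up to a sign common to all $j$, moving $t_j$ by $dt_j$ changes the Fourier transform of the waveform by $2(-1)^je^{-\mathrm i\omega t_j}dt_j$. By (13), move $i$ therefore adds a function whose transform is exactly $e^{-\mathrm i\omega s_i}a_i(\omega)$, where

$$a_i(\omega)=\pm2e_i\int_0^1e^{-\mathrm i\omega(t_i-s_i)}\,W(-\gamma\omega)\,d\alpha$$

and $W$ is formed with the current nodes.

We have $\gamma\Omega\le\theta_1$ and $|H(\omega)|e^{-\Lambda(\gamma\omega)}\le\varepsilon$. So (11) and (12) give

$$|H|\,(|a_i|+|a_i'|)\le CN^{-4\beta}\varepsilon\quad\text{on }[0,\Omega].$$

For large $T$, there are at most $2T$ moves with $s_i\le T+1$. Their total effect has compact support, is bounded by 2, and agrees with $u-u_0$ on $[0,T]$. By (F3), Parseval's identity, and (F1),

$$\|h*\psi*(u-u_0)\|^2\le C\kappa N^{-8\beta}\varepsilon^2.$$

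This gives the required bound for $N\ge N_0$.

### D. The Block Error

*For Theorem 1*, take $\ell=2n$ to be a large multiple of $2R$. Then $\kappa=1$, so $N_0$ does not depend on $n$. On each block, $u_0-f$ agrees with a periodic function that has no spectrum in $(-\pi,\pi)$ and is therefore annihilated by $\psi$. By (F1), the last term of (21) tends to zero as $n\to\infty$, uniformly in $f$. This proves the upper bound in (4).

*For Theorem 2*, take $n=\lceil(1+\beta)\ell/2\rceil$. For $\ell\ge C$, we have $n\le\ell$ and $2n+1\le\nu\ell$. Put $\ell'=2n-\ell\ge\beta\ell$ and $q=\lfloor\beta\ell'\rfloor\ge1$.

Let $\chi$ be the convolution of $\mathbf 1_{[-\ell'/2,\ \ell+\ell'/2]}$ with $q$ centered uniform probability densities of width $\ell'/q$. Then $\chi=1$ on $[0,\ell]$, $\chi=0$ outside $[-\ell',\ell+\ell']$, and

$$|\hat\chi(\xi)|\le\frac2{|\xi|}\Big(\frac{2\beta}{|\xi|}\Big)^q.$$

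The error $v=(u_0-f)\mathbf 1_{[0,\ell]}$ of one block equals $\chi$ times its own $2n$-periodic extension. By (8),

$$\hat v(\omega)=\sum_{|k|\ge n}c_k\,\hat\chi(\omega-\pi k/n)\qquad\text{with }|c_k|\le2.$$

For $|\omega|\le\Omega$, every argument of $\hat\chi$ has modulus at least $3\beta\pi$. Hence $|\hat v|\le Cn4^{-q}$ there. Since $|\hat v''|\le\ell^3$, Taylor's formula gives

$$|\hat v|+|\hat v'|\le Ce^{-c\ell}\quad\text{on }[0,\Omega].$$

Applying (F3) with the block origins as the points $r_i$, and then (F1), we obtain

$$\|h*\psi*(u_0-f)\|\le C|H(0)|e^{-c\ell}.$$

This is at most $(1-\mu)\varepsilon/2$ for a suitable multiple $\ell\le Cb$ of $R$. For this choice, $\kappa\le Cb\le CN^{\eta/10}\le N^\beta$ when $N\ge N_0$.

Finally, make the choices in Steps 1 and 2 separately in each block. The restriction of $u$ to $[0,t]$ is determined by the moves with $s_i\le t+1$. These moves involve only switches before $t+C(p+1)$, which are determined by $f$ on $[0,t+C(p+1)+\ell]$. The degree bound of Lemma 3 now gives (6). ∎

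## Appendix F: Proof of the Lower Bound in Theorem 1

The proof is a volume comparison in the spirit of [11], [13]. Rescale time so that $\nu=1$, and put $\varepsilon=D(1+\eta,N)$. At least one of the following two cases occurs.

- *Case I:* $|H((1+\eta)\pi)|=\varepsilon$. Put $\omega_0=(1+\eta)\pi$.
- *Case II:* $\frac1\pi\int_0^\infty\log^+(|H|/\varepsilon)=(1+\eta)\log N$. Put $\omega_0=\sup\{\omega:|H(\omega)|>\varepsilon\}$.

In both cases, $|H|\ge\varepsilon$ on $[0,\omega_0]$.

### A. A Random Target

Let $f$ be constant on consecutive cells of length $\pi/\omega_0$, with independent values that are uniform on $[-\mu,\mu]$. For odd $J=2m+1$, put $T=J\pi/\omega_0$. For a real function $v$ on $[0,T]$, let

$$(\Pi v)_k=\frac1T\int_0^Tv(t)e^{-2\pi\mathrm ikt/T}dt,\qquad|k|\le m.$$

These conjugate-symmetric vectors form a real Euclidean space of dimension $J$.

The map from the first $J$ cell values to $\Pi f$ is $J^{-1/2}$ times an orthogonal map, followed by multiplication with the factors $\sin(\pi k/J)/(\pi k/J)\ge2/\pi$. So the density of $\Pi f$ is at most $(\pi\sqrt J/(4\mu))^J$. The unit ball has volume at most $(2\pi e/J)^{J/2}$. For any ellipsoid $\mathcal E$ with semiaxes $r_k$, it follows that

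$$\Pr(\Pi f\in\mathcal E)\le\prod_k\frac{4r_k}\mu. \tag{23}$$

Suppose that an admissible $u$ satisfies $\|h*(u-f)\|<c\varepsilon$. For all large $J$, it has at most $S\triangleq(1+\eta/2)T$ switches in $[0,T]$. By (F1), applied to the $T$-periodic extension of $u-f$, and by Parseval's identity, it also satisfies

$$\sum_{|k|\le m}\big|H(2\pi k/T)\big|^2\,\big|(\Pi u-\Pi f)_k\big|^2\le c^2\varepsilon^2. \tag{24}$$

Let $p_J$ be the probability that (24) holds for some clocked waveform on $[0,T]$ with at most $S$ switches. It suffices to show that $p_J$ decays exponentially. By the Borel–Cantelli lemma, almost every $f$ then admits no admissible $u$ with error below $c\varepsilon$.

### B. Counting Parameters (Case I)

Let $q$ be a large integer and let $c\le1/q$. Then (24) implies $|\Pi u-\Pi f|\le1/q$.

If cell $l$ contains $n_l$ switches, round them down to a uniform grid of $qn_l$ points in that cell. Call the resulting waveform $\tilde u$. There are at most $2^{J+S}$ choices of the numbers $n_l$, at most $\prod_l\binom{qn_l+n_l}{n_l}\le(2eq)^S$ choices of positions, and at most $M^{S+1}$ choices of levels.

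The mean of $|u-\tilde u|$ on each cell is at most $2/q$. Let $Q$ be a $T$-periodic trigonometric polynomial of degree at most $m$ with root-mean-square value 1. Then

$$\frac1T\int_0^T|u-\tilde u|\,|Q|\le\frac2{qJ}\sum_l\max_{\text{cell }l}|Q|\le\frac2{qT}\int_0^T\Big(|Q|+\frac\pi{\omega_0}|Q'|\Big)\le\frac{2(1+\pi)}q.$$

By duality, $|\Pi u-\Pi\tilde u|\le9/q$, and so $|\Pi f-\Pi\tilde u|\le10/q$. Now (23) gives

$$p_J\le M\,2^{J+S}(2eMq)^S\Big(\frac{40}{\mu q}\Big)^J.$$

Since $S/J=(1+\eta/2)/(1+\eta)<1$, this decays exponentially for some $q$ that depends only on $M,\mu,\eta$.

### C. Counting Bits (Case II)

Let $c\le\mu/4$. By (23), the probability that a fixed $u$ satisfies (24) is at most

$$\prod_{|k|\le m}\frac{\varepsilon}{|H(2\pi k/T)|}=N^{-(1+\eta)T+o(T)},$$

where the equality follows from a Riemann sum.

There are at most $NT$ ticks in $(0,T)$, and

$$\sum_{j\le S}\binom{\lfloor NT\rfloor}{j}\le N^S(1+1/N)^{NT}\le(eN)^S.$$

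Hence there are at most $M(eMN)^S$ candidate waveforms, and

$$p_J\le M\,(eM)^{(1+\eta/2)T}N^{-\eta T/2+o(T)}.$$

This decays exponentially once $N^{\eta/2}>(eM)^{1+\eta/2}$.

The lower bound in (4) follows with $c=\min\{1/q,\mu/4\}$. ∎
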